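# A Short Proof of the Generalization Bounds for Learning from Disparate Data Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Databases that describe one population often encode it in different ways. Ben-David, Gehrke and Schuller showed that a learner can profit from pooling such databases without knowing their encodings. Their proof rests on Baxter's uniform convergence theorem for multitask learning.

We give a short, self-contained proof of their main theorem, with smaller constants, and we correct a hypothesis in its first part. The main step is to multiply out a product with one factor per example, which reduces uniform convergence to counting labelings. The proof needs no ghost sample, symmetrization, covering numbers or Hoeffding bound. Its only tail inequality is Markov's.

## 1. INTRODUCTION

Suppose that several clinics want to predict the same outcome, but each records its measurements in its own units and order. No clinic has enough records to learn alone. Together they may have enough, provided that fitting one rule to all the databases, with a separate change of encoding for each, does not overfit.

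The main theorem of Ben-David, Gehrke and Schuller [4, Theorem 4.9] says how much data rules out such overfitting. Its proof estimates a generalized VC-dimension in three cases and then quotes a theorem of Baxter [3], which contains all the probabilistic work. Here we prove the result from first principles.

### 1.1 The Model

Let $\mathbb H$ be a nonempty class of functions $\mathcal X\to\{0,1\}$. Let $\mathcal F$ be a group of transformations of $\mathcal X$ such that $h\circ f\in\mathbb H$ whenever $h\in\mathbb H$ and $f\in\mathcal F$. The *orbit* of $h$ is $\{h\circ f:f\in\mathcal F\}$; the orbits are the $\sim_{\mathcal F}$-equivalence classes of [4]. A tuple $\bar h=(h_1,\dots,h_n)$ is *related* if its entries lie in one orbit.

A distribution $P$ on $\mathcal X\times\{0,1\}$ and transformations $f_1,\dots,f_n\in\mathcal F$ are fixed but unknown. Let $P_i$ be the law of $(f_i(x),b)$ for $(x,b)\sim P$. The data set $D_i$ consists of $m_i\ge m$ examples drawn from $P_i$, and all examples are independent. Write $Er^{P_i}(h)$ for the probability that $h$ errs under $P_i$, and $\hat{Er}^{D_i}(h)$ for the fraction of $D_i$ on which it errs. We wish to bound

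$$\Delta(\bar h)=\frac1n\sum_{i=1}^n\hat{Er}^{D_i}(h_i)-\frac1n\sum_{i=1}^n Er^{P_i}(h_i)$$

for all related tuples simultaneously.

### 1.2 Results

Theorem 4.3 gives the three sample size bounds of [4]. Parts 2 and 3 are obtained as stated there, without their side conditions on $n$. Part 1, read uniformly over $\bar h$, is false as printed. We prove it for $n,|\mathcal F|\ge2$ under the hypothesis that its original proof uses, and we give counterexamples that explain these changes.

The simplification comes from Lemma 3.2, which is proved by the distributive law and takes the place of the double-sample argument of VC theory.

Section 2 illustrates that lemma on an example. Section 3 proves it and deduces a deviation bound, which Section 4 applies to disparate data sources. Section 5 compares the argument with earlier ones, and Section 6 concludes.

## 2. AN EXAMPLE: THRESHOLDS ON AN INTERVAL

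Let $Z_1,\dots,Z_N$ be independent and uniform on $[0,1]$, and let $c_a$ be the indicator of $[0,a]$. Multiplying out gives

$$\prod_{j=1}^N\bigl(1+c_a(Z_j)-a\bigr)=\sum_{A\subseteq\{1,\dots,N\}}\mathbf 1[Z_j\le a\text{ for all }j\in A]\,(1-a)^{N-|A|}.$$

Whatever $a$ is, the term indexed by $A$ is at most $(1-\max_{j\in A}Z_j)^{N-|A|}$, where an empty maximum is $0$. The expectation of this bound is the probability that $A$ indexes the $|A|$ smallest points, namely $1/\binom N{|A|}$. Summing over $A$,

$$\mathbb E\sup_a\prod_{j=1}^N\bigl(1+c_a(Z_j)-a\bigr)\le N+1.$$

The right side is the number of ways in which thresholds label $N$ points. We show next that the same computation works for every class.

## 3. BACKGROUND AND TOOLS

Let $C$ be a nonempty class of functions $\mathcal Z\to\{0,1\}$. We assume that its members are measurable, as are events of the form "some $c\in C$ gives these sample points these labels."¹

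### 3.1 VC-Dimension and Sauer's Lemma

For a sequence $z=(z_1,\dots,z_s)$, let $\Pi_C(z)$ be the number of distinct vectors $(c(z_1),\dots,c(z_s))$ with $c\in C$. The sequence is *shattered* if $\Pi_C(z)=2^s$. The VC-dimension of $C$ is the supremum of the lengths of shattered sequences. We use the following familiar form of Sauer's lemma [12, 13, 15], and include the usual induction for completeness.

**Lemma 3.1.** *If $\text{VC-dim}(C)\le v$ and $0<t\le1$, then every sequence $z$ of length $s$ satisfies*

$$\Pi_C(z)\le t^{-v}(1+t)^s.$$

PROOF. We prove the bound for the size of any $T\subseteq\{0,1\}^s$ that shatters no set of more than $v$ coordinates. If $s=0$ or $v=0$, then $|T|\le1$. Otherwise let $T_b=\{u:(u,b)\in T\}$. The union $T_0\cup T_1$ shatters at most $v$ coordinates. The intersection shatters at most $v-1$, since any set it shatters is shattered by $T$ together with the last coordinate. By induction on $s$,

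$$|T|=|T_0\cup T_1|+|T_0\cap T_1|\le(t^{-v}+t^{1-v})(1+t)^{s-1}=t^{-v}(1+t)^s.\qquad\square$$

### 3.2 A Product Inequality

Let $Z_1,\dots,Z_N$ be independent random elements of $\mathcal Z$, with possibly different distributions. For $I\subseteq\{1,\dots,N\}$, write $Z_I=(Z_j)_{j\in I}$.

**Lemma 3.2.** *Let $\theta_1,\dots,\theta_N\in[0,1]$ and $p(I)=\prod_{j\in I}\theta_j\prod_{j\notin I}(1-\theta_j)$. There is a random variable $W\ge0$ such that*

$$\prod_{j=1}^N\Bigl(1+\theta_j\bigl(c(Z_j)-\mathbb E\,c(Z_j)\bigr)\Bigr)\le W\quad\text{for all }c\in C,$$

*and $\mathbb E\,W=\sum_I p(I)\,\mathbb E\,\Pi_C(Z_I)$.*

PROOF. Say that $c$ *cuts $A$ from $I$* if $\{j\in I:c(Z_j)=1\}=A$. The $j$th factor of the product equals

$$(1-\theta_j)+\theta_j\,\mathbf 1[c(Z_j)=1]+\theta_j\Pr[c(Z_j)=0].$$

Multiplying out, and then using independence, the product equals

$$\sum_I p(I)\sum_{A\subseteq I}\ \prod_{j\in A}\mathbf 1[c(Z_j)=1]\prod_{j\in I\setminus A}\Pr[c(Z_j)=0]
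=\sum_I p(I)\sum_{A\subseteq I}\Pr[c\text{ cuts }A\text{ from }I\mid Z_A].$$

Here conditioning on $Z_A$ means integrating out the other coordinates. For every $c$, the last expression is at most

$$W=\sum_I p(I)\sum_{A\subseteq I}\Pr[\text{some member of }C\text{ cuts }A\text{ from }I\mid Z_A].$$

Taking expectations removes the conditioning. The inner sum then becomes the expected number of sets cut from $I$, which is $\mathbb E\,\Pi_C(Z_I)$. $\square$

**Theorem 3.3.** *Let $\text{VC-dim}(C)\le v$, let $0<\epsilon\le1$, and let $a_1,\dots,a_N\in[0,1]$ have sum $M$. With probability at least $1-2(4/\epsilon)^v e^{-M\epsilon^2/8}$, every $c\in C$ satisfies*

$$\Bigl|\sum_{j=1}^N a_j\bigl(c(Z_j)-\mathbb E\,c(Z_j)\bigr)\Bigr|\le\epsilon M.$$

PROOF. Put $t=\epsilon/4$ and apply Lemma 3.2 with $\theta_j=ta_j$. By Lemma 3.1,

$$\mathbb E\,W\le t^{-v}\sum_I p(I)(1+t)^{|I|}=t^{-v}\prod_j(1+t\theta_j)\le t^{-v}e^{t^2M}.$$

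Suppose that the sum in the statement exceeds $\epsilon M$ for some $c$. The numbers $u_j=\theta_j(c(Z_j)-\mathbb E\,c(Z_j))$ then satisfy $\sum u_j>4t^2M$, $\sum u_j^2\le t^2M$ and $|u_j|\le1/4$. Since $1+u\ge e^{u-u^2}$ for $u\ge-1/2$,

$$W\ge\prod_j(1+u_j)>e^{3t^2M}.$$

By Markov's inequality, this has probability at most $t^{-v}e^{-2t^2M}=(4/\epsilon)^ve^{-M\epsilon^2/8}$. For the other tail, use the class $\{1-c:c\in C\}$, which has the same VC-dimension. $\square$

> ¹ The second condition is automatic for countable classes. For the class used in Section 4, it follows by measurable projection from the permissibility assumed throughout [4]; see [3] and [10, Appendix C]. Measures are taken to be complete, and any null set discarded in defining $W$ does not depend on $c$.

## 4. GENERALIZATION BOUNDS FOR DISPARATE DATA SOURCES

Tag each example with the number of its source. A related tuple then determines a single error indicator on $\mathcal Z=\{1,\dots,n\}\times\mathcal X\times\{0,1\}$:

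$$c_{\bar h}(i,x,b)=\mathbf 1[h_i(x)\ne b].$$

From now on, $C$ is the class of these indicators. Table 1 lists the parameters we need.

| Symbol | Meaning |
|---|---|
| $D$ | VC-dimension of $\mathbb H$ |
| $d_0$ | Largest VC-dimension of an orbit |
| $d$ | $\max\{3,d_0\}$ |
| $k$ | Number of orbits |
| $\phi(n)$ | The index of Definition 4.1 |
| $V$ | VC-dimension of $C$ |

**Table 1: Parameters.** A bound that involves an infinite parameter is vacuous.

**Definition 4.1** ([4, Definitions 4.4–4.7]). *For an orbit $H$ and an $n\times\ell$ array $x=(x_{ij})$ of points of $\mathcal X$, let*

$$\mathrm{splits}_H(x)=\bigl\{(h_i(x_{ij}))_{i,j}:h_1,\dots,h_n\in H\bigr\}.$$

*As $H$ varies, count the distinct sets of this form that are maximal under inclusion. The index $\phi(n)$ is the supremum of this count over all arrays with $1\le\ell\le D$.*

We put $\phi(n)=1$ if $D=0$. In all cases $\phi(n)\le k$.

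### 4.1 Bounding $V$

The next lemma adapts the counting arguments of [4, Section 4.1] to rows of unequal length.

**Lemma 4.2.** $V\le4\min\{\,n\ln|\mathcal F|+D,\ \ \ln\phi(n)+nd_0\,\}$.

PROOF. Suppose that $C$ shatters the triples $(i_j,x_j,b_j)$, $1\le j\le s$, where $s\ge1$. Since the $b_j$ are fixed, the vector $(h_{i_j}(x_j))_{j\le s}$ takes all $2^s$ values as $\bar h$ ranges over related tuples. We count these values in two ways, using Lemma 3.1 with $t=1/2$.

First, write $h_i=h\circ g_i$ with $g_i\in\mathcal F$. Once $g_1,\dots,g_n$ are fixed, the vector is a labeling by $h\in\mathbb H$ of the $s$ points $g_{i_j}(x_j)$. Hence

$$2^s\le|\mathcal F|^n\,2^D(3/2)^s.$$

Second, let $s_i$ be the number of triples tagged $i$. Their points are shattered by $\mathbb H$, so $s_i\le D$. Put these points in row $i$ of an array, and pad all rows arbitrarily to length $\max_i s_i\le D$. Every set $\mathrm{splits}_H$ of this array lies in a maximal one, so at most $\phi(n)$ orbits suffice to produce all the vectors. Hence

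$$2^s\le\phi(n)\prod_{i=1}^n\bigl(2^{d_0}(3/2)^{s_i}\bigr)=\phi(n)\,2^{nd_0}(3/2)^s.$$

Take logarithms in both inequalities, and use $\ln(4/3)>1/4$ and $\ln2<1$. $\square$

### 4.2 Main Results

The symbol $\log$ may be read in base $2$ or in base $e$.

**Theorem 4.3** (cf. [4, Theorem 4.9]). *Let $0<\epsilon,\delta\le1$, and suppose that*

$$m\ge\frac{88}{\epsilon^2}\left[2B\log\frac{22}\epsilon+\frac1n\log\frac4\delta\right],\tag{1}$$

*where $B$ is any one of the following:*

1. *$B=2\log|\mathcal F|$, provided that $n,|\mathcal F|\ge2$ and $n/\log n\ge D$;*
2. *$B=\frac{\log k}n+4d\log d$;*
3. *$B=\frac{\log\phi(n)}n+4d\log d$.*

*Then, with probability at least $1-\delta$, every related tuple $\bar h$ satisfies $|\Delta(\bar h)|\le\epsilon$.*

PROOF. Apply Theorem 3.3 to all the tagged examples, giving those from $D_i$ weight $m/m_i$. Then $M=nm$, and the weighted sum for $c_{\bar h}$ is $nm\,\Delta(\bar h)$. The conclusion therefore holds as soon as

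$$m\ge\frac8{\epsilon^2}\left[\frac Vn\ln\frac4\epsilon+\frac1n\ln\frac2\delta\right].\tag{2}$$

In case 1 we have $D/n\le1/\ln2<3\ln|\mathcal F|$, so Lemma 4.2 gives $V/n\le16\ln|\mathcal F|\le8B$. In cases 2 and 3 it gives $V/n\le4B$, because $\phi(n)\le k$ and $d_0\le4d\log d$. So in every case (1) implies (2). $\square$

This finishes the proof. The remaining remarks concern only the wording of the theorem in [4].

**The order of quantifiers.** The statement in [4] names the tuple before the probability. Its learning algorithm needs the stronger, uniform reading proved above. For a tuple fixed in advance, all three parts hold exactly as printed, by Theorem 3.3 with $v=0$.

**The hypothesis of part 1.** The printed hypothesis is $n/\log n\ge d_0$, whereas [4, Theorem 4.2], from which part 1 is derived, assumes $n/\log n\ge D$. Two examples show that the printed hypothesis is insufficient and that the trivial group must be excluded. In both, $\mathcal X=\{1,\dots,D\}$, $\mathbb H$ consists of all subsets, the points are uniform, all labels are $0$, all $m_i=m$, and $\delta=1/2$.

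(a) Let $\mathcal F$ be generated by one transposition. Orbits have at most two members, so $d_0=1$ and the printed hypothesis holds. Take $\epsilon=1/2$, any $m$ satisfying (1), and $D>2nm$. Let every $h_i$ be the set of points that occur in no data set. Its empirical error is $0$ and its true error exceeds $1/2$, so the uniform conclusion fails on every sample. This example also rules out $n=1$, should $1/\log1$ be read as infinite.

(b) Let $\mathcal F$ be trivial, and fix $n\ge2$ with $n/\log n\ge D$. Then $B=0$, and (1) permits $\epsilon=\sqrt{88\log 8/(nm)}$. We have $\max|\Delta|=\frac12\sum_x|\hat p_x-1/D|$, where the $\hat p_x$ are the pooled frequencies. As $m\to\infty$, the central limit theorem shows that $\sqrt{nm}\max|\Delta|$ converges in law to

$$\frac1{2\sqrt D}\sum_{x=1}^D|G_x-\bar G|,$$

where the $G_x$ are independent standard normal variables with average $\bar G$. This limit tends to infinity in probability as $D$ grows. Taking first $D$ and then $m$ large makes the failure probability exceed $1/2$.

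Condition (2) and Lemma 4.2 have no such exceptions. They give a valid bound for every $n$ and every finite group.

## 5. RELATED WORK

The model, the index $\phi(n)$, the theorem and the counting ideas in Lemma 4.2 are due to Ben-David, Gehrke and Schuller [4]. Their notion of related tasks was developed further in [5, 6]. The probabilistic input to [4] is Baxter's Corollary 13 [3]. That result combines a uniform convergence theorem for covering numbers, proved by symmetrization, with an estimate of those numbers by a generalized VC-dimension. None of this is used here.

The closest later work is that of Aliakbarpour et al. [1]. They treat a tuple of classifiers as one function on tagged examples, and characterize multitask sample complexity by the VC-dimension of the resulting class, following the standard VC proofs. We take the tagging from them. Bairaktari et al. [2] prove a related bound for finitely many shared representations.

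The shortest route to Theorem 4.3 that we can assemble from earlier work combines tagging, a count like Lemma 4.2, and a VC inequality for independent, differently distributed examples. The short proofs of VC inequalities that we know, from Vapnik and Chervonenkis [15] through Devroye and Lugosi [9] to Portier [11], share one plan:

1. Introduce a second sample and transfer the deviation to the difference between the two samples.
2. Exchange points between the samples at random.
3. Condition on both samples and sum over their labelings.
4. Apply a concentration estimate to the random exchanges.

Catoni [7] treats differently distributed examples and avoids the classical symmetrization step, but still uses a shadow sample and averages over permutations. Lemma 3.2 replaces this plan with one expansion in the original sample. In each term, the points outside $A$ do the job of the second sample. No symmetry is invoked, so different distributions and different data set sizes require no extra argument.

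Some ingredients are familiar from other settings. Products of linear factors, together with the inequality $\ln(1+u)\ge u-u^2$, drive the Prod algorithm of Cesa-Bianchi, Mansour and Stoltz [8]. For a single function $c$, our product is a capital process of the kind used to estimate means by betting [16]. Events that some function is high on certain sample points and low on others appear in Talagrand's characterization of Glivenko–Cantelli classes [14]. We have not seen Lemma 3.2, or this derivation of uniform convergence from it, in earlier work.

## 6. CONCLUSIONS

The generalization bounds for disparate data sources follow from Sauer's lemma, the expansion of a product, and Markov's inequality. The proof also gives somewhat more than the original statement. By (2) and Lemma 4.2, the sample size per source need only grow linearly in the orbit dimension, rather than as $d\log d$. Moreover, no relation among $P_1,\dots,P_n$ was used in bounding $\Delta$. The assumption that they are transformed copies of one distribution serves to ensure that a single orbit contains good predictors for all the sources.
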